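# Newton-Type Methods in ℓ¹-Regularization with Randomly Perturbed Weights: Local Convergence without Injectivity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for semismooth Newton methods in weighted ℓ¹-regularization assume that a block of the Hessian is invertible, and their constants depend on its inverse. We show that an arbitrarily small random perturbation of the weights replaces this assumption, provided that the weights grow at least like $\sqrt{\log k}$. The discrepancy functional is smooth and may be nonconvex.

For an orthonormal basis and a nonnegative discrepancy with bounded derivatives on a suitable ball, the semismooth Newton method converges quadratically, with high probability, on an explicit ball around every global minimizer. Under a standard parameter choice, its radius is polynomial in the regularization parameter and independent of the dimension and of the degree of ill-posedness. For an arbitrary frame, almost surely every local minimizer responds to linear perturbations through a trace class operator. Hence the proximal Newton method and, for suitable initial operators, the proximal Broyden method converge locally superlinearly. Examples show that the statements for frames can fail for fixed weights, and that the growth $\sqrt{\log k}$ is the exact threshold for the trace class property among nondecreasing weights.

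**Keywords:** Sparsity Regularization, Nonlinear Inverse Problems, Semismooth Newton Method, Broyden's Method, Frames, Smoothed Analysis.

## 1 Introduction

The subject of this paper is the problem

$$\min_{u\in\mathcal H}\ \Theta(u):=F(u)+\Phi(u),\qquad \Phi(u):=\sum_{k\in\Lambda}\omega_k|u_k|,\qquad u_k:=\langle u,\varphi_k\rangle .\tag{1}$$

Here $\mathcal H$ is a real Hilbert space, $F$ is smooth but possibly nonconvex, and $\Lambda$ is $\{1,2,\dots\}$ or a finite initial segment of it. The family $\{\varphi_k\}$ is a frame, normalized so that

$$\|u\|^2\le\sum_k u_k^2\le B\|u\|^2\qquad(u\in\mathcal H).\tag{2}$$

The main example is sparsity regularization of an ill-posed equation $K(u)=f$ with data $\|f^\delta-f\|\le\delta$, where $F(u)=\frac12\|K(u)-f^\delta\|^2$.

For linear $K$ and an orthonormal basis, iterative thresholding [6] converges linearly [5, 10], and the semismooth Newton method converges locally superlinearly if $K$ is injective [11]. Maass and Muoi [15] extended the latter method to nonlinear problems and introduced quasi-Newton variants. A globalization is given in [12].

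Our starting point is the hypothesis [15, Assumption 3.1] that finite blocks of $F''$ are boundedly invertible. It leaves three questions open.

- For nonlinear $K$ it can hardly be verified. Can it be avoided?
- Even if it holds, the blocks may be arbitrarily close to singular, so the theory gives no a priori radius of convergence. Must ill-posedness ruin Newton's method?
- The proofs use that minimizers have finite support. This is lost for a redundant frame in (1), a case also envisaged in [15]. What takes its place?

We answer these questions by using the freedom in the choice of the weights. Let $b_k=\sqrt{8\log(k+1)}$, $\alpha>0$ and $0<\theta\le\frac12$. Given nominal weights $\bar\omega_k$, put

$$\omega_k=\bar\omega_k\Big(1+\theta\,\frac{\xi_k}{b_k}\Big),\qquad\text{where }\ \bar\omega_k\ge\alpha b_k .\tag{3}$$

The $\xi_k$ are independent standard normal variables conditioned on $|\xi_k|\le b_k$, drawn after $F$ and the frame have been fixed. No weight changes by more than the fraction $\theta$, and neither the operator nor the data are perturbed. The growth condition admits all power weights $k^a$, $a>0$. It also admits constant weights if $\Lambda$ is finite, with a logarithmic loss in $\alpha$.

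To describe the results, let $\bar\omega_k/\alpha$ be fixed, let $\delta^2\le\alpha\le1$, and let $K(u)=f$ have a solution with finite penalty. Let $p\in(0,1)$.

1. With probability at least $1-p$, $\Theta$ grows quadratically in the moduli $|u_k|$ on a sublevel set, with a constant of order $p\theta\alpha$ (Theorem 3.1). This holds for every frame and every smooth $K$. Apart from the factor $p\theta$, it is the constant that quadratic Tikhonov regularization provides for linear problems.
2. Let the frame be an orthonormal basis, and let $F'$, $F''$ and the Lipschitz constant of $F''$ be bounded on a fixed, sufficiently large ball. With probability at least $1-p$, the inverse of the active block at a global minimizer has trace $O(1/(p\theta\alpha))$, and the semismooth Newton method converges quadratically within a radius of order $p\theta\alpha^4$ (Theorem 4.1). Only upper bounds for derivatives enter.
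3. For every frame, almost surely all local minimizers depend differentiably on linear perturbations, with a trace class derivative $S$ (Theorem 3.2). The proximal Newton method then converges locally quadratically. The proximal Broyden method converges locally superlinearly if its initial operator satisfies $\|S(C^0-F''(u^*))\|<\frac14$ (Theorem 5.1).

Generic nondegeneracy is classical in finite dimensions, see [20] and, for semi-algebraic problems, [8]. These results are qualitative. Second derivatives of convex functions on infinite-dimensional measure spaces are studied in [3]. The closest quantitative result that we know is the smoothed analysis of the Lasso path in [14]. It treats linear problems, perturbs every entry of the matrix, and has dimension-dependent bounds. Random weights were used for variable selection in [17]. Superlinear convergence theorems for nonsmooth Broyden methods in Hilbert space [2, 16] assume a regularity condition and compactness of the initial error. Here the former is proved and the latter is not needed.

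Section 2 studies the optimal value as a function of the weights. Section 3 deduces the regularity of minimizers. The algorithms are analyzed in Sections 4 and 5, and Section 6 contains examples on sharpness.

## 2 Auxiliary results

The following assumption holds in Sections 2–5.

**Assumption 2.1** *$F:\mathcal H\to\mathbb R$ is twice Fréchet differentiable, $F''$ is locally Lipschitz continuous, and (2), (3) hold.*

We write
$$\sigma_k=\theta\bar\omega_k/b_k\ge\theta\alpha,\qquad \bar\Phi(u)=\sum_k\bar\omega_k|u_k|,\qquad |\xi|_*=\sup_k|\xi_k|/b_k .$$
Let $\mathbb P_0$ be the standard Gaussian product measure. The law $\mathbb P$ of $\xi$ in (3) is $\mathbb P_0$ conditioned on $|\xi|_*\le1$. On this event $\alpha\le\bar\omega_k/2\le\omega_k\le3\bar\omega_k/2$. The bound $\mathbb P_0(|\xi|_*>s)\le\sum_k(k+1)^{-4s^2}$ gives

$$\mathbb P_0(|\xi|_*\le1)\ge0.9,\qquad \mathbb E_0|\xi|_*\le1.03 .\tag{4}$$

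For $\rho>0$ the set $X_\rho=\{\bar\Phi\le\rho\}$ is compact. Indeed, it is closed and bounded, and its elements satisfy $\sum_{k>N}|u_k|\le\rho/(\alpha b_N)$. In this section we fix a nonempty closed set $X\subset X_\rho$ and work with $\mathbb P_0$. For $|\xi|_*<\infty$ define

$$x_k(u)=\sigma_k|u_k|,\qquad\Theta_\xi(u)=F(u)+\bar\Phi(u)+\xi\cdot x(u),\qquad V(\xi)=\inf_{u\in X}\Theta_\xi(u).$$

On $X$ we have $\sum_kb_kx_k(u)\le\theta\rho$. Thus $V$ is concave, nondecreasing in each variable, and $\theta\rho$-Lipschitz for $|\cdot|_*$. The infimum can be restricted to a fixed countable set, because the image of $u\mapsto(F(u),(b_kx_k(u))_k)$ in $\mathbb R\times\ell^1$ is separable. So $V$ is measurable and integrable. Almost surely $|\xi_k|\le b_k$ for all large $k$. Then $\Theta_\xi$ is lower semicontinuous on $X$, and the infimum is attained.

Alexandrov's theorem [9, §6.4] states that a concave function on $\mathbb R^N$ has a second order expansion almost everywhere. By Fubini's theorem, for almost every $\xi$ there are a sequence $m$ and a symmetric positive semidefinite matrix $Q$ such that, for every $N$,

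$$V(\xi+h)=V(\xi)+m\cdot h-\tfrac12h\cdot Qh+o(|h|^2),\qquad h\in\mathbb R^N .\tag{5}$$

Every minimizer $u^*$ of $\Theta_\xi$ on $X$ satisfies $V(\xi+h)\le V(\xi)+x(u^*)\cdot h$. Comparison with (5) shows that

$$m=x(u^*),\qquad V(\xi+h)\le V(\xi)+m\cdot h\quad\text{whenever }|h|_*<\infty .\tag{6}$$

The first lemma uses Gaussian integration by parts, as in [1].

**Lemma 2.1** *We have $\mathbb E_0\operatorname{tr}Q\le1.03\,\theta\rho$. If $m_k=0$, then the $k$-th row of $Q$ vanishes.*

**Proof.** Freeze all variables except $\xi_k$ and call the resulting concave Lipschitz function $v$. Almost everywhere, $Q_{kk}$ is the density of the absolutely continuous part of the nonnegative measure $-v''$. With the Gaussian density $g$,
$$\int Q_{kk}\,g\,ds\le\int v'g'\,ds=-\int s\,v'(s)g(s)\,ds .$$
Hence $\mathbb E_0\operatorname{tr}Q\le\mathbb E_0\sum_k|\xi_k|m_k\le\theta\rho\,\mathbb E_0|\xi|_*$.

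If $m_k=0$, the concave nondecreasing function $v$ is constant to the right of $\xi_k$. So $Q_{kk}=0$, and the row vanishes by semidefiniteness. ■

The matrix $Q$ carries only infinitesimal information. The next lemma controls all scales at once.

**Lemma 2.2** *Let $N\ge0$ and $\eta_N=\mathbb E_0\sum_{k>N}|\xi_k|m_k$. There is a random variable $Z_N\ge0$ with $\mathbb P_0(Z_N>\lambda)\le4\eta_N/\lambda$ for all $\lambda>0$ such that, almost surely, for all $u\in X$,*

$$\sum_{k>N}(x_k(u)-m_k)^2\le8\pi\Big(Z_N+(1+|\xi|_*)\sum_{k>N}b_k|x_k(u)-m_k|\Big)\big(\Theta_\xi(u)-V(\xi)\big).\tag{7}$$

*Moreover, $\eta_0\le1.03\,\theta\rho$, and $\liminf_NZ_N=0$ almost surely.*

**Proof.** Let $\zeta$ be an independent copy of $\xi$. Put $\xi^t_k=\xi_k$ for $k\le N$ and
$$\xi_k^t=e^{-t}\xi_k+\sqrt{1-e^{-2t}}\,\zeta_k\qquad(k>N).$$
The operators $P_tf(\xi)=\mathbb E_\zeta f(\xi^t)$ form a Markov semigroup that preserves $\mathbb P_0$. Let $q=\sum_{k>N}\xi_km_k$ and

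$$\Delta_t:=\mathbb E_\zeta\big[V(\xi)+m\cdot(\xi^t-\xi)-V(\xi^t)\big]=V-P_tV-(1-e^{-t})q .\tag{8}$$

By (6), the expression in brackets is nonnegative. Define $Z_N=\sup\Delta_t/t$, the supremum being taken over dyadic rationals $t>0$.

The function $g_\tau=(V-P_\tau V)/\tau$ has mean zero and satisfies $g_\tau\ge-|q|$. Therefore $\mathbb E_0g_\tau^+\le\eta_N$. Hopf's maximal inequality [13, Ch. 1] states that
$$\mathbb P_0\Big(\sup_n\frac1n\sum_{j<n}P^jg>\lambda\Big)\le\frac{\mathbb E_0g^+}{\lambda}$$
for every integrable $g$ and every Markov operator $P$ that preserves $\mathbb P_0$. For $P=P_\tau$ and $g=g_\tau$, the averages telescope to $g_{n\tau}$. Letting $\tau=2^{-i}\to0$, we find that the supremum of $g_t$ over dyadic $t$ exceeds $\lambda$ with probability at most $\eta_N/\lambda$. Since $\Delta_t/t\le g_t+|q|$, the tail bound for $Z_N$ follows with Markov's inequality.

The bound for $\eta_0$ was shown in Lemma 2.1, and $\eta_N\to0$ by dominated convergence. Hence $Z_N\to0$ in probability, and almost surely along a subsequence.

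Now fix $u\in X$ and write
$$x=x(u),\quad\gamma=\Theta_\xi(u)-V(\xi),\quad d^2=\sum_{k>N}(x_k-m_k)^2,\quad\kappa=\sum_{k>N}|\xi_k||x_k-m_k| .$$
We may assume $d>0$. Since $V(\xi^t)\le\Theta_\xi(u)+x\cdot(\xi^t-\xi)$, the bracket in (8) is at least
$$\big((m-x)\cdot(\xi^t-\xi)-\gamma\big)^+\ge\sqrt{1-e^{-2t}}\Big(\sum_{k>N}(m_k-x_k)\zeta_k\Big)^+-t\kappa-\gamma .$$
The last sum is a centered Gaussian with variance $d^2$. Taking expectations and using $1-e^{-2t}\ge t$ for $t\le\frac12$, we obtain
$$\gamma\ge d\sqrt{t/(2\pi)}-t(Z_N+\kappa).$$
This holds for dyadic $t\in(0,\frac12]$, hence for all such real $t$. With $Y=Z_N+\kappa+d$ and $t=d^2/(8\pi Y^2)$ it gives $\gamma\ge d^2/(8\pi Y)$. Finally, $\kappa+d\le(1+|\xi|_*)\sum_{k>N}b_k|x_k-m_k|$. ■

## 3 Regularity of Minimizers

From now on probabilities refer to $\mathbb P$. Local minimizers are understood to have finite value. For a local minimizer $u^*$ we write
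$$\gamma(u)=\Theta(u)-\Theta(u^*),\qquad\partial\Theta(u)=F'(u)+\partial\Phi(u).$$

The weights act only on the moduli $|u_k|$. Changes of sign are controlled by the penalty itself.

**Lemma 3.1** *Suppose that the midpoint $v$ of $u$ and $u^*$ satisfies $\gamma(v)\ge0$ and $F(u)+F(u^*)-2F(v)\ge-\frac L4\|u-u^*\|^2$. Then, for every $N\ge0$,*
$$\Big(\sum_{k>N}(u_k-u_k^*)^2\Big)^{1/2}\le\Big(\sum_{k>N}(|u_k|-|u^*_k|)^2\Big)^{1/2}+\frac1\alpha\Big(\gamma(u)+\frac L4\|u-u^*\|^2\Big).$$

**Proof.** Let $n_k=|u_k|+|u_k^*|-|u_k+u_k^*|\ge0$. Then $|u_k-u_k^*|=\big||u_k|-|u_k^*|\big|+n_k$, and
$$\alpha\sum_kn_k\le\Phi(u)+\Phi(u^*)-2\Phi(v)\le\gamma(u)+\tfrac L4\|u-u^*\|^2 .\qquad■$$

The condition on $F$ holds if $F'$ is $L$-Lipschitz on the segment. It holds with $L=0$ if $F$ is convex. For the quantitative statements we add the following assumption.

**Assumption 3.1** *$F\ge0$, and $\rho$ is a number with $\rho>3\inf(F+\bar\Phi)$.*

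Under this assumption $\inf\Theta<\rho/2$ and $\{\Theta\le\rho/2\}\subset X_\rho$. Hence global minimizers exist, and they satisfy $\bar\Phi(u^*)<\rho$ and $\|u^*\|<\rho/(2\alpha)$. In the situation described in Section 1, $\rho$ can be taken to be a constant multiple of $\alpha$.

**Theorem 3.1** *Let Assumptions 2.1 and 3.1 hold, let $p\in(0,1)$, and put*
$$\mu=\frac{p\,\theta\,\alpha^2}{230\,\rho}.$$
*With probability at least $1-p$, every global minimizer $u^*$ satisfies*

$$\gamma(u)\ge\mu\sum_k(|u_k|-|u_k^*|)^2\qquad\text{for all }u\in X_\rho .\tag{9}$$

*If $F$ is convex, then on the same event $\gamma(u)\ge\frac\mu4\|u-u^*\|^2$ whenever $\Theta(u)\le\rho/2$.*

**Proof.** Apply Lemma 2.2 with $X=X_\rho$ and $N=0$. By (4), $Z_0\le5\theta\rho/p$ with probability at least $1-p$. The second term in the large parentheses in (7) is at most $4\theta\rho$. Since $\sigma_k\ge\theta\alpha$ and $72\pi<230$, (9) follows.

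For convex $F$, Lemma 3.1 gives $\|u-u^*\|\le\sqrt{\gamma(u)/\mu}+\gamma(u)/\alpha$. The second term does not exceed the first, because $\gamma(u)\le\rho\le\alpha^2/\mu$. ■

**Remark 3.1** Let $F$ be convex with $L$-Lipschitz gradient. The thresholding iteration $u^{n+1}=\operatorname{prox}_{\Phi/L}(u^n-F'(u^n)/L)$ satisfies $\Theta(u^{n+1})\le\Theta(v)+\frac L2\|v-u^n\|^2$ for all $v$. Take $v=u^n+\lambda(u^*-u^n)$ with $\lambda=\min\{1,\mu/(4L)\}$. If $\Theta(u^0)\le\rho/2$, then on the event of Theorem 3.1
$$\gamma(u^n)\le(1-\lambda/2)^n\gamma(u^0).$$
This explicit linear rate holds for every frame.

We now define the property that replaces the invertibility assumption.

**Definition 3.1** *A local minimizer $u^*$ is called regular if*

*(R1) $\gamma(u)\ge c\|u-u^*\|^2$ near $u^*$, for some $c>0$;*

*(R2) there is a self-adjoint positive semidefinite trace class operator $S$ such that, for every $\eta>0$,*
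$$\|u-u^*-Sz\|\le\eta\|z\|$$
*for all pairs $(u,z)$ with $z\in\partial\Theta(u)$ that are sufficiently close to $(u^*,0)$.*

**Theorem 3.2** *Let Assumption 2.1 hold. Almost surely, every local minimizer $u^*$ of (1) is regular, and $S\varphi_k=0$ whenever $u_k^*=0$. If Assumption 3.1 also holds, there is a random variable $W$ such that $\operatorname{tr}S\le W$ at every global minimizer and*
$$\mathbb E\,W\le\frac{1.2\,\rho}{\theta\alpha^2}.$$

**Proof.** Consider the nonempty sets $X=X_{\rho'}\cap\mathcal B$, where $\rho'$ is a positive integer or the number $\rho$, and $\mathcal B$ is a closed ball with rational radius and center in a fixed countable dense set. This family is countable and contains $X_\rho$. Fix $\xi$ such that, for all these sets, (5)–(7) hold, $\operatorname{tr}Q$ and $Z_0$ are finite, and $\liminf Z_N=0$. Almost every $\xi$ qualifies.

Let $u^*$ be a local minimizer. On a convex neighborhood of $u^*$ we have $\gamma\ge0$, and $F'$ is Lipschitz with a constant $L>0$. Choose $\mathcal B$ inside this neighborhood, with diameter at most $2\alpha/L$ and with $u^*$ in its interior. Choose $\rho'>\bar\Phi(u^*)$, taking $\rho'=\rho$ for a global minimizer under Assumption 3.1. Let $X=X_{\rho'}\cap\mathcal B$.

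If $u^j\to u^*$ and $\gamma(u^j)\to0$, then $\Phi(u^j)\to\Phi(u^*)$. Scheffé's lemma gives

$$\sum_k\bar\omega_k\big||u^j_k|-|u_k^*|\big|\to0 .\tag{10}$$

Consequently there is $\epsilon_0>0$ such that

$$\|u-u^*\|\le\epsilon_0\ \text{ and }\ \gamma(u)\le\epsilon_0\quad\Longrightarrow\quad u\in X.\tag{11}$$

*Step 1: growth.* The function $\gamma$ is bounded on $X$. By (7) and Lemma 3.1 with $N=0$, we have $\|u-u^*\|\le C\sqrt{\gamma(u)}+\frac12\|u-u^*\|$ on $X$ for some $C$. Thus

$$\gamma(u)\ge c\|u-u^*\|^2\qquad(u\in X)\tag{12}$$

for some $c>0$. Together with (11), this proves (R1).

*Step 2: compactness.* Let $0<t_j\to0$, $u^j\in X$ and $\gamma(u^j)\le Mt_j^2$. The vectors $(u^j-u^*)/t_j$ are bounded by (12). From (7), (10) and Lemma 3.1 we get
$$\limsup_j\ t_j^{-2}\sum_{k>N}(u^j_k-u^*_k)^2\le\frac{8\pi MZ_N}{\theta^2\alpha^2}.$$
Since $\liminf Z_N=0$, their coefficient sequences are relatively compact in $\ell^2$. By (2), the vectors are relatively compact in $\mathcal H$.

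*Step 3: construction of $S$.* For $z\in\mathcal H$ let
$$\Psi(z)=\max_{u\in X}\{\langle z,u-u^*\rangle-\gamma(u)\},$$
and let $u(z)$ be a maximizer. By (12),

$$\|u(z)-u^*\|\le\|z\|/c,\qquad\gamma(u(z))\le\|z\|^2/c,\qquad0\le\Psi(z)\le\|z\|^2/(4c).\tag{13}$$

Let $z=\sum_{k\le N}a_k\varphi_k$. For $k\le N$ put $h_k^\pm=-a_k\operatorname{sgn}(u_k^*)/\sigma_k$ if $u_k^*\neq0$, and $h^\pm_k=\pm|a_k|/\sigma_k$ otherwise. For $u$ near $u^*$,
$$h^-\cdot(x(u)-m)\le-\langle z,u-u^*\rangle\le h^+\cdot(x(u)-m).$$
By (5),
$$\min_{u\in X}\{\gamma(u)+t\,h^\pm\cdot(x(u)-m)\}=-\tfrac{t^2}2\,h^\pm\cdot Qh^\pm+o(t^2).$$
By (12), these minima are attained within distance $O(t)$ of $u^*$. For small $t>0$, the number $-\Psi(tz)$ therefore lies between them. Their leading terms agree by Lemma 2.1. Hence
$$\Psi_t(z):=\frac{\Psi(tz)}{t^2}\ \longrightarrow\ \frac12\sum_{k,l}a_ka_l\operatorname{sgn}(u_k^*u_l^*)\frac{Q_{kl}}{\sigma_k\sigma_l}\qquad(t\downarrow0).$$

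The limit is quadratic in $a$, depends only on $z$, and lies between $0$ and $\|z\|^2/(4c)$. The span of the frame is dense, so the limit equals $\frac12\langle Sz,z\rangle$ for a bounded self-adjoint $S\ge0$. By (13), the convex functions $\Psi_t$ are uniformly Lipschitz on bounded sets. The convergence therefore extends to all $z\in\mathcal H$.

Taking $z=\varphi_k$ shows that $S\varphi_k=0$ if $u_k^*=0$. With (2) it also gives

$$\operatorname{tr}S\le\sum_k\langle S\varphi_k,\varphi_k\rangle\le\frac{\operatorname{tr}Q}{\theta^2\alpha^2}<\infty .\tag{14}$$

The vector $(u(tz)-u^*)/t$ is a subgradient of $\Psi_t$ at $z$. Each of its cluster points as $t\downarrow0$ is a subgradient of the limit function and so equals $Sz$. By (13) and Step 2,

$$\frac{u(tz)-u^*}t\to Sz\quad\text{in norm}.\tag{15}$$

For small $t$, (11) shows that $u(tz)$ is a local minimizer of $\Theta-t\langle z,\cdot\rangle$ in $\mathcal H$. Hence $tz\in\partial\Theta(u(tz))$.

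*Step 4: proof of (R2).* Let $z^j\in\partial\Theta(u^j)$ and $0<t_j:=\|u^j-u^*\|+\|z^j\|\to0$. Convexity of $\Phi$ gives
$$\gamma(u^j)\le\langle z^j,u^j-u^*\rangle+\tfrac L2\|u^j-u^*\|^2=O(t_j^2).$$
By (11) and Step 2, we may pass to a subsequence with $(u^j-u^*)/t_j\to h$ in norm and $z^j/t_j\rightharpoonup z$ weakly.

The map $\partial\Theta+LI$ is monotone near $u^*$. For every $z'\in\mathcal H$ and large $j$ we thus have
$$\langle z^j-t_jz',\,u^j-u(t_jz')\rangle\ge-L\|u^j-u(t_jz')\|^2 .$$
Dividing by $t_j^2$ and using (15), we obtain
$$\langle z-z',h-Sz'\rangle\ge-L\|h-Sz'\|^2 .$$
Choose $v=(I+2LS)^{-1}(h-Sz)$ and $z'=z+2Lv$. Then $h-Sz'=v$, and the inequality reads $-2L\|v\|^2\ge-L\|v\|^2$. So $v=0$, that is, $h=Sz$. Since $S$ is compact, $(u^j-u^*-Sz^j)/t_j\to0$.

The original sequence was arbitrary, so $\|u-u^*-Sz\|=o(\|u-u^*\|+\|z\|)$ on the graph of $\partial\Theta$. This implies first $\|u-u^*\|=O(\|z\|)$ and then (R2).

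*Step 5: global minimizers.* For a global minimizer, the value function of $X$ dominates that of $X_\rho$ and coincides with it at $\xi$. By (5), $Q\le Q^\rho$, where $Q^\rho$ is the matrix belonging to $X_\rho$. Take $W=\operatorname{tr}Q^\rho/(\theta\alpha)^2$ and apply (14), Lemma 2.1 and (4). ■

The next statement is the substitute for finiteness of the support.

**Corollary 3.1** *Let $u^*$ be regular, and let $\mathcal T$ be the space of all $h\in\mathcal H$ with $|h_k|\le C_h|u_k^*|$ for all $k$ and some constant $C_h$. Then $SF''(u^*)h=h$ on $\mathcal T$, and $\dim\mathcal T\le\|F''(u^*)\|\operatorname{tr}S$.*

**Proof.** For $h\in\mathcal T$, the function $t\mapsto\Phi(u^*+th)$ is affine near $0$. Hence the subgradient $-F'(u^*)$ of $\Phi$ at $u^*$ is also a subgradient at $u^*+th$. Apply (R2) with $z=F'(u^*+th)-F'(u^*)$ and let $t\to0$. This proves the identity. An operator that is the identity on a $d$-dimensional subspace has trace norm at least $d$, which gives the bound. ■

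## 4 Semismooth Newton Method (SSN)

In this section $\{\varphi_k\}$ is an orthonormal basis. Let $v^n=u^n-\beta F'(u^n)$ and $\mathbb A^n=\{k:|v^n_k|>\beta\omega_k\}$. The semismooth Newton step of [11, 15] is

$$u^{n+1}_k=0\quad(k\notin\mathbb A^n),\qquad\big[F'(u^n)+F''(u^n)(u^{n+1}-u^n)\big]_k=-\omega_k\operatorname{sgn}v^n_k\quad(k\in\mathbb A^n).\tag{16}$$

We denote by $\mathcal M_{\mathbb{AA}}(u)$ the block of $F''(u)$ with indices in $\mathbb A$.

**Assumption 4.1** *Assumptions 2.1 and 3.1 hold, and $\{\varphi_k\}$ is an orthonormal basis. On the ball $\|u\|<\rho/\alpha$ we have $\|F'\|\le G$ and $\|F''\|\le L$, and $F''$ is $L'$-Lipschitz. Here $G\ge\alpha$ and $L>0$.*

We first prove a quantitative form of strict complementarity. The use of one threshold for each weight is borrowed from the isolation lemma [18].

**Lemma 4.1** *Let Assumption 4.1 hold, let $p\in(0,1)$, and put $\nu=p\theta\alpha^4/(96G^3)$. With probability at least $1-p/2$, every global minimizer satisfies, for every $k$,*
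$$|u_k^*|\ge\nu/L\qquad\text{or}\qquad u_k^*=0\ \text{ and }\ |F'(u^*)_k|\le\omega_k-\nu .$$

**Proof.** Freeze all variables except $\xi_k=s\in[-b_k,b_k]$, and let $v(s)=\min\Theta$. This function is continuous, concave and nondecreasing. Let $\tau_k$ be the smallest point at which it attains its maximum. Then $\tau_k$ is independent of $\xi_k$. A minimizer $u$ for the parameter $s$ satisfies

$$v(s')\le v(s)+\sigma_k|u_k|(s'-s).\tag{17}$$

If $s>\tau_k$, then (17) with $s'=\tau_k$ forces $u_k=0$. So $u$ is also a minimizer for the parameter $\tau_k$, and its optimality condition gives

$$|F'(u)_k|\le\omega_k-\sigma_k(s-\tau_k).\tag{18}$$

If $s<\tau_k$, then (17) forces $u_k\ne0$, so $F'(u)_k=-\omega_k\operatorname{sgn}u_k$. Testing with $u-(\sigma_kt/L)\operatorname{sgn}(u_k)\varphi_k$ gives, for $s>-b_k$ and small $|t|$,
$$v(s+t)\le v(s)+\sigma_k|u_k|t-\sigma_k^2t^2/(2L).$$
Hence $v''\le-\sigma_k^2/L$ almost everywhere on $(-b_k,\tau_k)$. As $v'$ is nonnegative and nonincreasing, $v'_+(s)\ge\sigma_k^2(\tau_k-s)/L$. By (17),

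$$|u_k|\ge\sigma_k(\tau_k-s)/L .\tag{19}$$

It remains to bound $|\xi_k-\tau_k|$ from below. The density $\psi$ of $\xi_k$ satisfies $|\psi'|\le b_k\psi$ on $[-b_k,b_k]$ and $\psi(-b_k)\le(k+1)^{-4}$. Thus $\psi(\tau)\le(k+1)^{-4}+b_k\int_{-b_k}^\tau\psi$ for $|\tau|\le b_k$. For $0<\epsilon\le1$ we have $\psi\le e\psi(\tau)$ within distance $\epsilon/b_k$ of $\tau$. Consequently
$$\mathbb P(|\xi_k-\tau_k|\le\epsilon/b_k)\le6\epsilon\big((k+1)^{-4}+\mathbb P(\xi_k<\tau_k)\big).$$

Every index with $\xi_k<\tau_k$ satisfies $|F'(u^*)_k|=\omega_k\ge\alpha$, so there are at most $G^2/\alpha^2$ such indices. The sum of the above probabilities is therefore at most $12\epsilon G^2/\alpha^2$. This equals $p/2$ for $\epsilon=p\alpha^2/(24G^2)$. Outside the exceptional event, for all $k$,
$$\sigma_k|\xi_k-\tau_k|\ge\epsilon\theta\bar\omega_k/b_k^2\ge\epsilon\theta\alpha^2/\bar\omega_k .$$
If $\bar\omega_k\le4G$, the right-hand side is at least $\nu$, and (18) or (19) applies. Otherwise $\omega_k>2G$, so $u_k^*=0$ and $|F'(u^*)_k|\le\omega_k-G\le\omega_k-\nu$. ■

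**Theorem 4.1** *Let Assumption 4.1 hold, let $p\in(0,1)$ and $\beta=1/L$, and put*
$$\Gamma=\frac{3\rho}{p\theta\alpha^2},\qquad R=\min\Big\{\frac{p\theta\alpha^4}{192\,G^3L},\ \frac1{2\Gamma L'},\ \frac\rho{2\alpha}\Big\},$$
*with $1/0=\infty$. With probability at least $1-p$, the following holds for every global minimizer $u^*$ and its support $\mathbb A$.*

1. *$\mathcal M_{\mathbb{AA}}(u^*)$ is positive definite and $\operatorname{tr}\mathcal M_{\mathbb{AA}}(u^*)^{-1}\le\Gamma$.*
2. *If $\|u^0-u^*\|<R$, then (16) is well defined, $\mathbb A^n=\mathbb A$ for all $n$, and*
$$\|u^{n+1}-u^*\|\le\Gamma L'\|u^n-u^*\|^2\le\tfrac12\|u^n-u^*\| .$$

**Proof.** By Theorem 3.2 and Markov's inequality, $W\le\Gamma$ with probability at least $1-p/2$. We intersect this event with that of Lemma 4.1.

The set $\mathbb A$ is finite, $\mathcal T=\operatorname{span}\{\varphi_k:k\in\mathbb A\}$, and $S$ vanishes on $\mathcal T^\perp$. By Corollary 3.1, the restriction of $S$ to $\mathcal T$ is the inverse of $\mathcal M_{\mathbb{AA}}(u^*)$. This proves the first claim.

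Let $\|u^n-u^*\|<R$ and $v^*=u^*-\beta F'(u^*)$. Lemma 4.1 gives $|v_k^*|\ge\beta\omega_k+\nu/L$ on $\mathbb A$ and $|v_k^*|\le\beta\omega_k-\nu/L$ outside $\mathbb A$. Moreover, $\|v^n-v^*\|\le2\|u^n-u^*\|<\nu/L$. Hence $\mathbb A^n=\mathbb A$, and on $\mathbb A$ the signs of $v^n$ are those of $u^*$. So $u^{n+1}-u^*$ is supported in $\mathbb A$, and (16) becomes
$$\mathcal M_{\mathbb{AA}}(u^n)(u^{n+1}-u^*)_{\mathbb A}=\big[F'(u^*)-F'(u^n)-F''(u^n)(u^*-u^n)\big]_{\mathbb A}.$$
Since $\Gamma L'R\le\frac12$, the matrix on the left has an inverse of norm at most $2\Gamma$. The right-hand side has norm at most $\frac{L'}2\|u^n-u^*\|^2$. Induction completes the proof. ■

**Remark 4.1** Let $F(u)=\frac12\|Ku-f^\delta\|^2$ with a compact linear $K$, injective or not.

1. Here $L'=0$, so one step from $\|u^0-u^*\|<R$ gives the exact minimizer. On the event of Theorem 3.1, the iteration of Remark 3.1 reaches this ball after $O\big((1+L/\mu)\log(2+\rho/(\mu R^2))\big)$ steps.
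2. By the min–max principle, the singular values of $K$ satisfy $\sum_{j\le|\mathbb A|}s_j(K)^{-2}\le\Gamma$. If they decay exponentially, the Newton systems have size $O(\log(2+\Gamma))$. Stronger ill-posedness thus improves the bound on their size and leaves the bound on their inverses unchanged.

## 5 Newton and Quasi-Newton Methods for Frames

For a redundant frame, $\operatorname{prox}_\Phi$ is no longer a coordinatewise shrinkage. We therefore use the proximal form of the methods,

$$0\in F'(u^n)+C^n(u^{n+1}-u^n)+\partial\Phi(u^{n+1}),\tag{20}$$

and take a solution nearest to $u^n$. Solving (20) requires no further evaluation of $F$. For an orthonormal basis, a solution satisfies (16) with $C^n$ in place of $F''(u^n)$, and with the support and signs of the new iterate in place of the predicted ones.

Newton's method is the choice $C^n=F''(u^n)$. Broyden's update, as in [15], is

$$C^{n+1}=C^n+\frac{(y^n-C^ns^n)\otimes s^n}{\|s^n\|^2},\qquad s^n=u^{n+1}-u^n,\quad y^n=F'(u^{n+1})-F'(u^n),\tag{21}$$

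where $(a\otimes b)x=\langle b,x\rangle a$. The iteration stops if $s^n=0$. The local analysis follows the pattern of [4]. Since $C^n$ need not be monotone, solvability of (20) requires a proof.

**Lemma 5.1** *Let $u^*$ be regular and $M>0$. There is $\epsilon>0$ with the following property. Suppose that $\|u-u^*\|\le\epsilon$ and that $E=C-F''(u^*)$ satisfies $\|E\|\le M$ and $\|SE\|\le\frac14$. Then $0\in F'(u)+C(v-u)+\partial\Phi(v)$ has a solution $v$ nearest to $u$, and every such solution satisfies $\|v-u^*\|\le\frac12\|u-u^*\|$.*

**Proof.** Let $L>0$ and $L'$ be Lipschitz constants of $F'$ and $F''$ near $u^*$. Let $\mathcal B$ be the closed ball of radius $3\epsilon$ about $u^*$. We join the maps
$$H_0(v)=F'(u)+C(v-u),\qquad H_1(v)=F'(v),$$
$$H_2(v)=F'(v)+2L(v-u^*),\qquad H_3(v)=F'(u^*)+v-u^*$$
successively by line segments. For $H$ on this path, consider a solution $v\in\mathcal B$ of $0\in H(v)+\partial\Phi(v)$.

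On the first segment, $\lambda z\in\partial\Theta(v)$ for some $\lambda\in[0,1]$, where $z=F'(v)-H_0(v)$. We have $\|z+E(v-u)\|\le3L'\epsilon\|v-u\|$. For small $\epsilon$, (R2) gives $\|v-u^*\|\le\frac13\|v-u\|$, and therefore

$$\|v-u^*\|\le\tfrac12\|u-u^*\|.\tag{22}$$

On the second segment, $-2L\lambda(v-u^*)\in\partial\Theta(v)$. For small $\epsilon$, (R2) gives $\|(I+2L\lambda S)(v-u^*)\|\le\frac12\|v-u^*\|$. Since $S\ge0$, this forces $v=u^*$. On the third segment, $H$ is strongly monotone and $u^*$ is a solution, so again $v=u^*$. Thus no solution lies on the boundary of $\mathcal B$.

The inclusion is equivalent to $v=\operatorname{prox}_\Phi(v-H(v))$. The continuous map $\operatorname{prox}_\Phi$ sends bounded sets into compact sets, because $\Phi(\operatorname{prox}_\Phi y)\le\frac12\|y\|^2$. We thus have a compact homotopy without fixed points on the boundary. For $H_3$ the map is constant with value $u^*$. By homotopy invariance of the Leray–Schauder degree [7, §8], a fixed point exists for $H_0$.

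The fixed points for $H_0$ in $\mathcal B$ form a compact set. By (22), they lie within $3\epsilon/2$ of $u$. Points outside $\mathcal B$ are farther than $2\epsilon$ from $u$. So nearest solutions exist, lie in $\mathcal B$, and satisfy (22). ■

**Theorem 5.1** *Let Assumption 2.1 hold. Almost surely, the following is true at every local minimizer $u^*$ of (1), with $S$ from Theorem 3.2.*

1. *For $u^0$ close enough to $u^*$, iteration (20) with $C^n=F''(u^n)$ is well defined and converges Q-quadratically to $u^*$.*
2. *Let $C^0$ be a bounded operator with $\|S(C^0-F''(u^*))\|<\frac14$. For $u^0$ close enough to $u^*$, iteration (20), (21) is well defined, and it either terminates at $u^*$ or converges Q-superlinearly to $u^*$.*

**Proof.** By Theorem 3.2 we may assume that $u^*$ is regular. Put $e_n=\|u^n-u^*\|$ and $E^n=C^n-F''(u^*)$. By (20),
$$z^n:=y^n-C^ns^n\in\partial\Theta(u^{n+1}).$$

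In the first case, Lemma 5.1 gives $e_{n+1}\le e_n/2$. Since $\|z^n\|\le\frac{L'}2\|s^n\|^2$, (R2) yields $e_{n+1}=O(e_n^2)$.

In the second case, let $d^n=s^n/\|s^n\|$ and $r^n=(y^n-F''(u^*)s^n)/\|s^n\|$. Then

$$E^{n+1}=E^n(I-d^n\otimes d^n)+r^n\otimes d^n .\tag{23}$$

As long as the errors are halved, $\|r^n\|\le L'e_n\le2^{-n}L'e_0$. In that case
$$\|E^{n+1}\|\le\|E^0\|+2L'e_0,\qquad\|SE^{n+1}\|\le\|SE^0\|+2L'\|S\|e_0 .$$
For small $e_0$, Lemma 5.1 with $M=\|E^0\|+1$ therefore applies inductively, and $e_{n+1}\le e_n/2$ for all $n$. In particular, $s^n=0$ implies $u^n=u^*$.

Suppose that the iteration does not terminate. We use the weak convergence argument of Sachs [19]. For $x\in\mathcal H$, (23) gives
$$\|(E^{n+1})^*x\|^2=\|(E^n)^*x\|^2-\langle E^nd^n,x\rangle^2+\langle r^n,x\rangle^2 .$$
Summation shows that $E^nd^n\rightharpoonup0$. Thus the bounded sequence $z^n/\|s^n\|=r^n-E^nd^n$ tends weakly to zero. As $S$ is compact, $\|Sz^n\|=o(\|s^n\|)$. Now (R2) gives $e_{n+1}=o(\|s^n\|)=o(e_n)$. ■

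**Remark 5.1** The condition on $C^0$ needs only finite rank information about $F''$. Let $C$ be any bounded operator, for instance $I$. Since $S$ is compact, $\|S(I-\Pi)\|$ is arbitrarily small for suitable orthogonal projections $\Pi$ of finite rank. For such a $\Pi$, the operator $C^0=\Pi F''(\tilde u)+(I-\Pi)C$ is admissible if $\tilde u$ is near $u^*$.

## 6 Examples

The first example shows that the perturbation cannot be omitted for frames, even for linear injective problems.

**Example 6.1** Fix any weights $\omega_k\ge\omega_{\min}>0$ of at most polynomial growth. Let $\mathcal H$ have the orthonormal basis $e_0,e_1,\dots$, and write $x_j=\langle u,e_j\rangle$. Put $\hat\omega_j=\min\{\omega_{2j},\omega_{2j+1}\}$. Let $1=a_0>a_1>\dots>0$ satisfy $\sum_{j\ge1}a_j^2\le\frac14$ and $\sum_{j\ge1}\hat\omega_ja_j<\infty$. The vectors
$$\varphi_1=3e_0,\qquad\varphi_{2j}=\frac{3\hat\omega_j}{\omega_{2j}}(2a_je_0+e_j),\qquad\varphi_{2j+1}=\frac{3\hat\omega_j}{\omega_{2j+1}}(2a_je_0-e_j)\qquad(j\ge1)$$
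satisfy (2), because in each pair the larger prefactor is $3$. We have
$$\Phi(u)=3\omega_1|x_0|+6\sum_{j\ge1}\hat\omega_j\max\{2a_j|x_0|,|x_j|\}\ge c|x_0|,\qquad c=3\omega_1+12\sum_{j\ge1}\hat\omega_ja_j .$$
For a bounded positive sequence $d_j$, let
$$F(u)=\tfrac12(x_0-1-c)^2+\tfrac12\sum_{j\ge1}d_j^2\Big(x_j-\frac{a_j}{a_{j-1}}x_{j-1}\Big)^2 .$$
This is a least squares functional with an injective operator $K$. The bound $\Theta(u)\ge\frac12(x_0-1-c)^2+c|x_0|$ shows that the unique minimizer is $u^*=\sum_ja_je_j$.

Let $\mathcal H_m=\operatorname{span}\{e_0,\dots,e_m\}$. Then $F'$ maps $\mathcal H_m$ into $\mathcal H_{m+1}$. The proximal map of any positive multiple of $\Phi$ preserves $\mathcal H_m$, since $\Phi$ is even in each $x_j$.

Start Broyden's method with $u^0\in\mathcal H_m$ and $C^0=I$. Inclusion (20) reads
$$u^{n+1}=\operatorname{prox}_\Phi\big(u^n-F'(u^n)-(C^n-I)s^n\big).$$
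By induction, $u^n\in\mathcal H_{m+n}$ and the range of $C^n-I$ lies in $\mathcal H_{m+n+1}$. The inclusion $u^n\in\mathcal H_{m+n}$ also holds for iterative thresholding with arbitrary positive step sizes. In both cases
$$\|u^n-u^*\|\ge a_{m+n+1},$$
and such starting points exist arbitrarily close to $u^*$.

For $a_j=q^j$ with small $q$ and $d_j=1$, we have $\|C^0-F''\|\le3q$, but Broyden's method does not converge superlinearly. For $a_j=(j+1)^{-l}$ with large $l$ and $d_j\to0$, the operator $K$ is compact and neither method converges linearly. This contrasts with the result of [10] for bases.

**Example 6.2** The constant $\mu$ in (9) is optimal up to an absolute factor. Take $\mathbb R^2$ with the standard basis, $\bar\omega_1=\bar\omega_2=\alpha b_2$, and $F(u)=\frac12(u_1+u_2-c)^2$ with $c\ge3\alpha b_2$. Then $\rho=3\alpha b_2c$ is admissible. The minimizer has the single nonzero entry $c-\min_k\omega_k\ge c/2$. Comparison with the point obtained by swapping the coordinates shows that any constant in (9) is at most
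$$|\omega_1-\omega_2|/c=3b_2\,\alpha|\omega_1-\omega_2|/\rho .$$
The variable $(\omega_1-\omega_2)/(\theta\alpha)$ is bounded and has a fixed density that is bounded below near zero. So, for an absolute constant $C$, the displayed quantity is at most $Cp\theta\alpha^2/\rho$ with probability greater than $p$.

**Example 6.3** Let $\bar\omega_k>0$ be nondecreasing with $\liminf\bar\omega_k/b_k=0$, and perturb these weights by the formula in (3). We construct a Parseval frame and a strongly convex quadratic $F$ whose minimizer is almost surely not regular.

Choose $n_i$ increasing so fast that the blocks $J_i=\{k:n_i/2<k\le n_i\}$ are disjoint and do not contain $1$, and that $a_i=\bar\omega_{n_i}/b_{n_i}$ is summable. Let
$$\mathcal H=\Big\{u\in\ell^2:\sum_{k\in J_i}\bar\omega_ku_k=a_iu_1\ \text{ for all }i\Big\},$$
and let $\varphi_k$ be the orthogonal projection of the unit vector $e_k$ onto $\mathcal H$. Put $F(u)=\frac12\|u\|^2-Mu_1$ with $M>\frac32(\bar\omega_1+\sum_ia_i)$. Small positive multiples of $e_1+\sum_ia_ie_{n_i}/\bar\omega_{n_i}$ give $\Theta<0$. Hence $u_1^*>0$, and every block contains a nonzero coefficient.

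Let $\eta_k=\xi_k/b_k$, and let $D_i$ be the distance between the two smallest $\eta_k$ with $k\in J_i$. Suppose that $u_k^*$ is the only nonzero coefficient in $J_i$. Optimality in the directions $e_l/\bar\omega_l-e_k/\bar\omega_k$ gives $\theta(\eta_l-\eta_k)\ge a_iu_1^*/\bar\omega_k^2$ for all other $l\in J_i$. Thus

$$\theta a_ib_{n_i}^2D_i\ge u_1^*.\tag{24}$$

On the other hand, $\mathbb P(\eta_k<-\frac14)=k^{-1/4+o(1)}$. So the second smallest value $t$ in $J_i$ is below $-\frac14$ with probability tending to one. Given the index $k$ of the smallest value and all the other values, $\eta_k$ has its original law conditioned on $\eta_k<t$. If $t\le-\frac14$, shifting its density shows that $D_i>s$ has conditional probability at most $e^{-b_k^2s/4}\le e^{-b_{n_i}^2s/8}$.

Hence $a_ib_{n_i}^2D_i\to0$ in probability, and almost surely (24) fails for infinitely many $i$. Each such block contains two nonzero coefficients and contributes a vector $e_l/\bar\omega_l-e_k/\bar\omega_k$ to $\mathcal T$. So $\dim\mathcal T=\infty$. The proof of Corollary 3.1 does not use the growth condition, and therefore $u^*$ is not regular.

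## 7 Conclusion and future work

For weights that grow at least like $\sqrt{\log k}$, a small random perturbation turns the invertibility hypothesis of semismooth Newton theory into a theorem about minimizers. For bases, it yields a radius of convergence at global minimizers that depends on $F$ only through upper bounds. For frames, a trace class operator takes over the role of the finite active set, and its compactness makes Broyden's method superlinear.

The results concern minimizers of the perturbed functional. They do not cover saddle points, and for nonconvex $F$ the convergence statements are local. It remains open whether the power $\alpha^4$ in Theorem 4.1 can be lowered, and whether an explicit radius exists for frames.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Proc. COLT*, 2014.

[2] F. J. Aragón Artacho, A. Belyakov, A. L. Dontchev, and M. López. Local convergence of quasi-Newton methods under metric regularity. *Comput. Optim. Appl.*, 58:225–247, 2014.

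[3] V. I. Bogachev and B. Goldys. Second derivatives of convex functions in the sense of A. D. Aleksandrov on infinite-dimensional spaces with measure. *Math. Notes*, 79, 2006.

[4] J. F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. *Appl. Math. Optim.*, 29:161–186, 1994.

[5] K. Bredies and D. A. Lorenz. Linear convergence of iterative soft-thresholding. *J. Fourier Anal. Appl.*, 14:813–837, 2008.

[6] I. Daubechies, M. Defrise, and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.*, 57:1413–1457, 2004.

[7] K. Deimling. *Nonlinear Functional Analysis.* Springer, 1985.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 26:513–534, 2016.

[9] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

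[10] G. Garrigos, L. Rosasco, and S. Villa. Thresholding gradient methods in Hilbert spaces: support identification and linear convergence. *ESAIM Control Optim. Calc. Var.*, 26, 2020. arXiv:1712.00357.

[11] R. Griesse and D. A. Lorenz. A semismooth Newton method for Tikhonov functionals with sparsity constraints. *Inverse Problems*, 24:035007, 2008.

[12] E. Hans and T. Raasch. A globally convergent and locally quadratically convergent modified B-semismooth Newton method for ℓ₁-penalized minimization. arXiv:1508.03448, 2015.

[13] U. Krengel. *Ergodic Theorems.* de Gruyter, 1985.

[14] Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.

[15] P. Maass and P. Q. Muoi. Semismooth Newton and quasi-Newton methods in weighted ℓ¹-regularization of nonlinear inverse problems. Berichte aus der Technomathematik, Report 11–02, University of Bremen, 2011.

[16] F. Mannel and A. Rund. A hybrid semismooth quasi-Newton method for nonsmooth optimal control with PDEs. *Optim. Eng.*, 22, 2021.

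[17] N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. Ser. B*, 72:417–473, 2010.

[18] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[19] E. Sachs. Broyden's method in Hilbert space. *Math. Programming*, 35:71–82, 1986.

[20] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4:425–430, 1979.
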